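# Possibilistic Krom bases and min-based graphs with few parents

Claude

*Autonomous unpublished manuscript*

## Abstract

Every consistent possibilistic base has an equivalent min-based graph on the same variables. The tables of this graph are exponential in the number of parents, which variable elimination bounds only by the treewidth. We obtain much smaller bounds for consistent Krom bases, whose clauses have at most two literals. With $m$ clauses and arbitrary weights, $\lfloor(\sqrt{8m+1}-1)/2\rfloor$ parents suffice, and this is optimal for every $m$. The construction extends to longer clauses, at the cost of one more parent for each variable in an exceptional set. Now suppose that a Krom base has $n$ variables, that its interaction graph excludes a fixed minor, and that its two-literal clauses carry $L$ distinct weights. Then $O(L^2\log^2 n)$ parents suffice, and a constant number suffices when $L=1$. Some planar bases require $L$ parents.

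## 1 Introduction

A possibility distribution can be described by weighted formulas, or by a directed acyclic graph (DAG) with conditional tables. Benferhat, Dubois, Garcia and Prade [4, Propositions 13 and 14] proved that a consistent base can be encoded as a min-based graph with the same distribution, whose tables are the conditionals of that distribution (see also [5]). Product-based graphs are treated in [6]. The encodings of [4] and [6] start from an arbitrary ranking of the variables and do not control the number of parents. This number determines the size of the result, since a node with $k$ parents has $2^{k+1}$ table entries.

When all degrees are 0 or 1, min-based graphs are the directed constraint networks of Dechter and Pearl [8]. Variable elimination, such as directional resolution [9], produces them with a number of parents bounded by the induced width of the ranking. The resulting treewidth bound is, to our knowledge, the best available guarantee. Even for $m$ clauses of two literals, the treewidth can be linear in $m$, and on planar graphs with $n$ vertices it can be of order $\sqrt n$. For compilation into decomposable circuits, such clauses do require size $2^{\Omega(m)}$ (see [7]).

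We show that min-based graphs escape these bounds. For consistent Krom bases with $m$ clauses we determine the worst-case number of parents exactly. It is below $\sqrt{2m}$, so the guaranteed size falls from $2^{O(m)}$ to $2^{O(\sqrt m)}$. With a fixed excluded minor and a fixed finite scale, the bound on the number of parents falls from $O(\sqrt n)$ to $O(\log^2 n)$. It becomes constant when all two-literal clauses have the same weight. No auxiliary variable is used, and both conclusions of [4] are kept.

Section 2 gives the background and a criterion for a DAG to represent a base. Section 3 proves the exact bound and its extension to longer clauses (Propositions 3 and 4). Section 4 treats excluded minors (Propositions 7 and 10). Section 5 shows that the number of weights must enter the latter bounds (Proposition 11).

## 2 Background

### 2.1 Possibilistic bases

A base $\Sigma$ is a finite set of pairs $(p,\alpha)$, where $\alpha\in(0,1]$ and $p$ is a non-tautological clause over a set $V$ of $n$ Boolean variables. Its distribution is

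$$\pi_\Sigma(\omega)=1-\max\{\alpha:(p,\alpha)\in\Sigma,\ \omega\not\models p\},\qquad \max\emptyset=0.$$

All bases are assumed consistent, so $\pi_\Sigma$ attains the value 1. A *cut* is the set, possibly empty, of clauses whose weight reaches a given threshold. The model sets of the cuts are exactly the sets $R_\mu=\{\omega:\pi_\Sigma(\omega)\ge\mu\}$ for $0<\mu\le1$.

The *interaction graph* $G$ joins two variables when they occur in a common clause. A base is *Krom* if its clauses have at most two literals.

### 2.2 Possibilistic graphs

A *min-based graph* is a DAG on $V$ with a table for each variable $x$. For each instance $u$ of the parent set $\mathrm{Par}(x)$, the table gives degrees in $[0,1]$ to the two values of $x$, at least one of them being 1. The degree of an interpretation is the minimum of the $n$ entries that it selects. The graph is *equivalent* to $\Sigma$ if this distribution is $\pi_\Sigma$.

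We write $\mathrm{par}(\Sigma)$ for the least $k$ such that some equivalent min-based graph has at most $k$ parents per node.

Let $\Pi(\phi)=\max\{\pi_\Sigma(\omega):\omega\models\phi\}$. For a literal $\ell$, the conditional $\Pi(\ell\mid u)$ is 1 if $\Pi(\ell\wedge u)=\Pi(u)$, and is $\Pi(\ell\wedge u)$ otherwise. Hence

$$\Pi(\ell\wedge u)=\min(\Pi(\ell\mid u),\Pi(u)).\tag{1}$$

### 2.3 Decomposition along a given DAG

The following criterion applies the backtrack-free property of directed constraint networks [8] to each cut.

**Proposition 1.** *Fix a DAG on $V$ and a topological order. The DAG carries a min-based graph equivalent to $\Sigma$ if and only if every variable $x$ and every cut satisfy:*

> **(E)** *If two models $\omega,\omega'$ of the cut agree on $\mathrm{Par}(x)$, then some model of the cut agrees with $\omega$ on all variables before $x$ and with $\omega'$ on $x$.*

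*In that case the tables can be taken to be the conditionals $\Pi(\ell\mid u)$.*

*Proof.* Given an equivalent graph, $R_\mu$ consists of the interpretations whose entries are all at least $\mu$. Follow $\omega$ before $x$, follow $\omega'$ at $x$, and then always choose an entry equal to 1. This proves (E).

Conversely, assume (E) and use the conditionals as tables. Let $\mu$ be the degree that the graph gives to $\omega$. By (1), $\mu\ge\pi_\Sigma(\omega)$. For the reverse inequality, suppose $\mu>0$. We show by induction that every initial segment of $\omega$ extends to a member of $R_\mu$.

Consistency gives this for the empty segment. Suppose $\omega_1\in R_\mu$ agrees with $\omega$ before $x$, and let $\ell$ and $u$ be the instances of $x$ and $\mathrm{Par}(x)$ in $\omega$. Then $\Pi(u)\ge\mu$, so $\Pi(\ell\wedge u)\ge\mu$ by (1). Thus some $\omega_2\in R_\mu$ satisfies $\ell\wedge u$. Applying (E) to $\omega_1,\omega_2$ completes the step. ∎

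It is therefore enough to construct DAGs. The tables supplied by Proposition 1 can always be recovered from the joint distribution, as required in [4].

## 3 Encoding bases with few parents

Let $\kappa(e)=\lfloor(\sqrt{8e+1}-1)/2\rfloor$, the largest $k$ with $\binom{k+1}{2}\le e$. The encoding has three steps: fixing the signs of the variables, ranking the variables, and choosing the parents.

### 3.1 Fixing the signs

**Definition 1.** A set $B\subseteq V$ is *exceptional* for $\Sigma$ if, after exchanging some variables with their negations, each clause satisfies one of the following conditions:

1. It is an *implication* $\neg u\vee v$ with $u,v\notin B$.
2. All its literals outside $B$ are positive.
3. It has at most one literal outside $B$.

Every base has an exceptional set, for instance $V$. For a Krom base the empty set is exceptional. Indeed, choose the signs so that the all-true interpretation is a model. Each two-literal clause is then an implication or is positive.

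### 3.2 Ranking the variables

Fix $B$ and the signs. Each cut defines a digraph on $V\setminus B$, with an arc $u\to v$ for each of its implications. These digraphs are nested, which allows the usual topological sorting of strong components [3] to be done for all of them at once.

**Proposition 2.** *There is a linear order $\prec$ on $V\setminus B$ such that, for every cut, the strong components are intervals and all arcs between different components go forward.*

*Proof.* Sort the strong components of the largest digraph topologically. Inside each component, proceed recursively with the restrictions of the smaller digraphs, and break the final ties arbitrarily. A strong component of a smaller digraph lies inside one component of the largest. Any of its arcs that joins two components of the largest digraph already goes forward. ∎

### 3.3 Constructing the graph

Let $e$ be the number of edges of $G-B$, and let $k=\kappa(e)$. We scan the variables backwards. A variable that would receive too many parents becomes a *hub* and is moved to the front.

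Start with $H=I=\emptyset$. For each $x\in V\setminus B$, in decreasing order for $\prec$:

1. Add $x$ to $I$. Let $N(x)$ be the set of variables $y\prec x$ adjacent in $G$ to a member of $I$.
2. If $|H|+|N(x)|\le k$, put $\mathrm{Par}(x)=B\cup H\cup N(x)$.
3. Otherwise put $\mathrm{Par}(x)=B\cup H$, add $x$ to the set $H$ of hubs, and reset $I$ to $\emptyset$.

The final order lists $B$, then the hubs in order of selection, then the other variables according to $\prec$. Each variable of $B$ has all its predecessors as parents. In this order every parent precedes its child.

**Proposition 3.** *Let $\Sigma$ be a consistent base with arbitrary weights, let $B$ be exceptional for it, and let $G-B$ have $e$ edges. Then*

$$\mathrm{par}(\Sigma)\le |B|+\kappa(e).$$

*Given $B$ and the signs, the DAG is computed in polynomial time, and its tables in time $2^{|B|+\kappa(e)}$ times a polynomial.*

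*Proof.* When the $t$-th hub is selected, at least $k-t+2$ edges enter the current interval $I$ from variables that precede it for $\prec$. The intervals of different hubs are disjoint, so no edge is counted twice. Selecting $k+1$ hubs would require

$$(k+1)+k+\dots+1=\binom{k+2}{2}>e$$

edges. Hence there are at most $k$ hubs, and each node has at most $|B|+k$ parents.

We now verify (E). For hubs and members of $B$, all predecessors are parents, so $\omega'$ is the required model. Let $x$ be another variable. Its predecessors are the members of $B$, the variables $y\prec x$, and the hubs $y\succ x$. The latter are parents of $x$.

Let $\omega,\omega'$ be models of a cut that agree on $\mathrm{Par}(x)$. We may assume that they differ at $x$. Substitute their common values on $B$. This leaves implications, positive clauses and unit clauses.

Let $S$ be the strong component of $x$ in this cut. The two models differ throughout $S$, so $S$ contains no parent of $x$. In particular, the interval $S$ contains no hub $y\succ x$. Thus $\{y\in S:y\succeq x\}$ was contained in $I$ when $x$ was scanned. If $S$ had a member $y\prec x$, then by connectivity it would meet $N(x)$, which is impossible. So $x$ is the first member of $S$.

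Let $S^-$ and $S^+$ be the sets of variables before and after $S$ for $\prec$. Define

$$\omega''=\omega\ \text{ on } B\cup S^-,\qquad \omega''=\omega'\ \text{ on } S,\qquad \omega''=\max(\omega,\omega')\ \text{ on } S^+.$$

This interpretation has the values required by (E), because $\omega$ and $\omega'$ agree on the hubs in $S^+$. It also satisfies every remaining clause.

- Consider an implication $u\to v$. If $v\in S^-$, then $u\in S^-$, and $\omega''$ follows $\omega$ on both. If $v\in S$, then $u\in S\cup N(x)$, and $\omega''$ follows $\omega'$ on both. If $v\in S^+$, then $\omega''(u)\le\max(\omega(u),\omega'(u))\le\omega''(v)$.
- On a positive clause that avoids $S$, we have $\omega''\ge\omega$. If a positive clause meets $S$, its variables in $S^-$ belong to $N(x)$, so $\omega''\ge\omega'$ on it.
- On the variable of a unit clause, the three interpretations agree.

This proves (E). Finally, once $B$ is instantiated, each clause has at most one negative literal, so satisfiability is decidable in polynomial time. Testing the cuts gives $\Pi(u)$ for any partial interpretation $u$ that instantiates $B$. The degrees needed for the nodes of $B$ follow by maximization over the instances of $B$. ∎

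**Example 1.** Let

$$\Sigma=\{(\neg a\vee b,.9),\ (\neg b\vee a,.3),\ (\neg b\vee z,.6),\ (\neg c\vee z,.7),\ (d\vee z,.8)\}.$$

Here $B=\emptyset$, $e=4$ and $k=2$. With $a\prec b\prec c\prec d\prec z$, the only hub is $z$. It is the sole parent of $a$, $c$ and $d$, while $\mathrm{Par}(b)=\{a,z\}$. The entries below 1 are

$$\Pi(a\mid\neg z)=.4,\qquad \Pi(c\mid\neg z)=.3,\qquad \Pi(\neg d\mid\neg z)=.2,$$

$$\Pi(\neg b\mid az)=\Pi(\neg b\mid a\neg z)=.1,\qquad \Pi(b\mid\neg az)=.7,\qquad \Pi(b\mid\neg a\neg z)=.4.$$

### 3.4 Optimality

**Proposition 4.** *For every $m\ge1$, the maximum of $\mathrm{par}(\Sigma)$ over consistent Krom bases with at most $m$ clauses is exactly $\kappa(m)$.*

*Proof.* The upper bound is Proposition 3 with $B=\emptyset$ and $e\le m$.

For the lower bound, take $\kappa(m)+1$ variables and the clause $x\vee y$, with weight 1, for each pair of them. Let $x$ be last in a topological order of an equivalent graph, and suppose that $y\ne x$ is not a parent of $x$. Let $\omega$ falsify only $y$, and let $\omega'$ falsify only $x$. Then (E) gives a model falsifying $x\vee y$, a contradiction. ∎

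The next example shows that the use of the minimum is essential.

**Example 2.** Let $\Sigma=\{(x_i,1/2):1\le i\le m\}$, and suppose that $\pi_\Sigma$ is the *product* of the tables of a DAG. Let $x$ be a sink. The ratio between the degrees obtained with $x$ false and with $x$ true depends only on $\mathrm{Par}(x)$. This ratio is $1/2$ when all other variables are true, and 1 otherwise. Hence $x$ has $m-1$ parents.

## 4 Encoding bases with an excluded minor

In this section $\Sigma$ is Krom and $G$ has no $K_h$ minor, where $h\ge3$. Planar graphs are covered by $h=5$. The signs are chosen so that the all-true interpretation is a model.

Let $L$ be the number of distinct weights of the two-literal clauses. The weights of unit clauses are unrestricted. If $L=0$, no parents are needed, so we assume $L\ge1$.

### 4.1 Implications and chains

The *implication graph* of a cut [3] has the literals as vertices. Each two-literal clause $a\vee b$ of the cut gives the arcs $\neg a\to b$ and $\neg b\to a$. We write $a\Rightarrow b$ when there is a path from $a$ to $b$, possibly of length zero. The cuts define at most $L$ implication graphs that have arcs.

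**Proposition 5.** *Condition (E) holds for $x$ and a cut if the following is true. Whenever $\ell\Rightarrow\ell'$, with $\ell$ a literal of $x$ and $\ell'$ a literal of an earlier variable, some literal $q$ of a parent of $x$ satisfies $\ell\Rightarrow q\Rightarrow\ell'$.*

*Proof.* Let $\ell$ be the literal of $x$ that is true in $\omega'$, and let $U=\{a:\ell\Rightarrow a\}$. All literals of $U$ are true in $\omega'$. Modify $\omega$ by making them true.

Unit clauses remain satisfied. If a literal of a two-literal clause becomes false, the other literal belongs to $U$. So we obtain a model.

If $\ell'\in U$ belongs to an earlier variable, the corresponding $q$ is true in $\omega'$, hence in $\omega$. Thus $\ell'$ was already true in $\omega$, and no earlier variable has changed. ∎

**Definition 2.** A *chain* is a sequence of literals $a_1\Rightarrow\dots\Rightarrow a_t$ on distinct variables. Its *mirror* is the chain $\neg a_t\Rightarrow\dots\Rightarrow\neg a_1$. For $x\in C\subseteq V$, a chain is *near $x$ in $C$* if it can be reached from a literal of $x$ by a path using only variables of $C$.

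A *root path* of a rooted tree is a path starting at the root. The next statement adapts Thorup's layering of digraphs [15].

**Proposition 6.** *Fix a cut, a connected set $C$ of $G$, and $r\in C$. Then $G[C]$ has a spanning tree rooted at $r$ with the following property. The literals of each root path can be partitioned into chains, occurring in mirror pairs, of which at most 38 are near any given $x$ in $C$.*

*Proof.* Let $D$ be the digraph on $C$ formed by the implications $u\to v$ of the cut. Layer 0 is $\{r\}$. If $U$ is the union of the layers before $i$, then layer $i$ consists of the vertices of $C\setminus U$ that

- are reachable from $U$ in $D$, if $i\equiv1\pmod 3$;
- can reach $U$ in $D$, if $i\equiv2\pmod 3$;
- are adjacent to $U$ in $G$, if $i\equiv0\pmod 3$.

The layers exhaust $C$. Attach each layer to $U$ by a forest of shortest directed paths in the first two cases, and by single edges in the third. A root path of the resulting tree meets each layer in at most one directed path, which gives a chain and its mirror.

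Two vertices joined by an edge of $G$, or by a path of $D$, have layers differing by at most 3. Moreover, no arc of the implication graph leads from a positive literal to a negative one. Each of its paths within $C$ therefore follows a path of $D$ backwards, then at most one edge, then a path of $D$ forwards. The layers of its ends differ by at most 9. Hence only 19 layers can supply chains near $x$. ∎

### 4.2 One certainty level

We combine these trees with the partition of minor-free graphs used by Andreae [2] and by van den Heuvel et al. [13].

**Proposition 7.** *Let $\Sigma$ be a consistent Krom base whose interaction graph has no $K_h$ minor and whose two-literal clauses all have the same weight. Then $\mathrm{par}(\Sigma)\le76h^2$. For fixed $h$, an equivalent graph with $O(n)$ table entries is computable in polynomial time.*

*Proof.* We remove connected parts from $G$, one at a time. We maintain the invariant that the parts adjacent to any remaining component are pairwise adjacent.

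Let $C$ be a remaining component, adjacent to the parts $Z_1,\dots,Z_t$. Together these sets form a $K_{t+1}$ minor, so $t\le h-2$. Take a tree of $C$ from Proposition 6, applied to the cut containing all clauses. The next part $Z$ is the union of $t$ root paths, the $i$-th ending at a neighbour of $Z_i$. If $t=0$, it is the root alone. The invariant is preserved.

Call $C$ the *region* of $Z$. Since $C$ is connected and adjacent to $Z_i$, it is contained in the region of $Z_i$.

Order the variables by parts, in order of removal, and arbitrarily within each part. For $x\in Z$, consider the chains of $Z,Z_1,\dots,Z_t$ that are near $x$ in the respective regions. There are at most $38h^2$ of them. For each such chain and each literal $\ell$ of $x$, take the first literal $q$ of the chain such that $\ell\Rightarrow q$ and the variable of $q$ precedes $x$, if there is one. These variables are the parents of $x$.

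Consider a path from $\ell$ to a literal $\ell'$ of an earlier variable. Let $w$ be its first literal whose variable precedes $x$. Before $w$ the path stays in $C$, so the variable of $w$ lies in one of $Z,Z_1,\dots,Z_t$. The path up to $w$ lies in the region of that part. Thus $w$ is on one of the chains considered, and the chosen literal satisfies $\ell\Rightarrow q\Rightarrow w\Rightarrow\ell'$.

Proposition 5 now applies to the cuts containing the two-literal clauses. For the other cuts its hypothesis is vacuous. The tables are computed by 2-SAT tests. ∎

This covers, for instance, fully certain two-literal rules combined with facts of arbitrary certainty.

### 4.3 Separators and portals

With several levels, the preceding construction may give a different order for each cut. We need a description of each implication graph that does not prescribe an order.

The first ingredient is a path separator in the spirit of Abraham and Gavoille [1]. We include a proof because we need it for the trees of Proposition 6, which need not be shortest-path trees.

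We use the following form of the structure theorem of Robertson and Seymour [14]. The *torso* of a bag in a tree decomposition is the graph induced by the bag, with its intersections with neighbouring bags made into cliques. For each $h$ there is $c_0$ such that every graph without a $K_h$ minor has a tree decomposition with the following property. After deleting at most $c_0$ vertices, each torso is a union $G_0\cup G_1\cup\dots\cup G_p$ with $p\le c_0$, where:

- $G_0$ is embedded in a surface of Euler genus at most $c_0$ and avoids the interiors of $p$ disjoint discs;
- the graphs $G_1,\dots,G_p$ are pairwise disjoint, and each $G_i$ meets $G_0$ in *boundary vertices* $u_1,\dots,u_q$, which lie in this order around the $i$-th disc;
- this graph $G_i$ has a path decomposition $Y_1,\dots,Y_q$ of width at most $c_0$, with $u_t\in Y_t$.

**Proposition 8.** *For each $h$ there is $c$ such that every graph $G$ with $\nu$ vertices and no $K_h$ minor has a set $A$ of at most $c$ vertices with the following property. If $G-A$ has a component $C$ with more than $\nu/2$ vertices, then $C$ has a vertex $r$ such that every spanning tree $T$ of $C$ rooted at $r$ contains at most $c$ root paths whose deletion from $C$ leaves components of size at most $\nu/2$.*

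*Proof.* Every tree decomposition has a bag whose deletion leaves components with at most half of the vertices. Choose such a bag $W$ in the decomposition above, and let $A$ be the set deleted from its torso. The large component $C$ meets $W$. Choose $r\in C\cap W$, and let $T$ be given. Note that the neighbourhood of each component of $G-W$ is a clique of the torso.

*A forest in the surface.* Delete from $G_0$ the non-boundary vertices outside $C$. In each disc, draw the path $u_1\cdots u_q$ and a new vertex adjacent to all the $u_t$. Define a rooted spanning forest $F$ of the resulting graph as follows. Each boundary vertex points to the new vertex of its disc. Each other old vertex $v\ne r$ points to its nearest proper $T$-ancestor in $W$. This ancestor is adjacent to $v$ in the torso, and the edge belongs to $G_0$ because $v$ is in no other $G_i$.

The forest has at most $p+1$ trees. Each of its root paths consists of part of a root path of $T$, at most one boundary vertex, and at most one new vertex.

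*A decomposition of the embedded graph.* We use the tree–cotree construction [10, 11]. Add edges, and pass to a simpler surface if necessary, to obtain a connected, cellularly embedded multigraph whose faces have at most three corners. Extend $F$ to a rooted spanning tree $F^+$. Choose a spanning tree of the dual that crosses no edge of $F^+$. By Euler's formula, at most $c_0$ edges are used by neither tree. Give each face the bag formed by the $F^+$-root paths of its corners and of the ends of these leftover edges.

These bags form a tree decomposition indexed by the dual tree. Indeed, each edge lies in a bag. If a vertex $v$ is not in all bags, it is in the bags of exactly the faces touching the subtree below $v$. No leftover edge touches that subtree, so walking around it connects these faces in the dual tree. Moreover, each bag is covered by at most $2(p+1)(2c_0+3)$ root paths of $F$.

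*Returning to $C$.* Replace each boundary vertex $u_t$ in the bags by $Y_t$. The added paths $u_1\cdots u_q$ ensure that the bags containing any given vertex remain connected. Then discard all vertices outside $C$. This gives a tree decomposition of the torso restricted to $C$, in which each bag is covered by $O_h(1)$ root paths of $T$.

For each component $J\subseteq C$ of $G-W$, attach a leaf bag consisting of $J$ and its neighbours in $C$ to a bag containing these neighbours. We obtain a tree decomposition of $G[C]$. The deletion of some bag leaves components of size at most $\nu/2$. If this is the leaf bag of some $J$, the adjacent bag works too, since $|J|\le\nu/2$. Delete root paths of $T$ covering the chosen bag. ∎

Recursive separation now gives reachability labels of the kind introduced by Thorup for planar digraphs [15].

**Proposition 9.** *For every cut, the literals can be partitioned into chains occurring in mirror pairs, and each literal $\ell$ can be given at most $s=O_h(\log n)$ literals implied by $\ell$, called its portals, with the following property. Whenever $\ell\Rightarrow\ell'$, there are a portal $a$ of $\ell$ and a portal $b$ of $\neg\ell'$ such that $a$ precedes or equals $\neg b$ on a common chain.*

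*Proof.* Apply Proposition 8 recursively to the components of $G$. In each round, first delete the vertices of $A$ one at a time, each as a one-vertex root path of its current component. Then, in a single step, delete the separating root paths of the large component, using a tree from Proposition 6. Each round at least halves the component sizes. So a variable belongs to the component being treated in $O_h(\log n)$ steps.

The deleted root paths supply the chains. If paths overlap, keep each variable in only one mirror pair. This is possible because a subsequence of a chain is a chain.

Let $\ell$ be a literal of $x$. For each step whose component contains $x$, consider the chains of that step that are near $x$ in this component. On each of them, the first literal implied by $\ell$, if any, is a portal of $\ell$. This gives $O_h(\log n)$ portals.

Given a path from $\ell$ to $\ell'$, consider the first step that deletes one of its variables. The entire path lies in the component treated at that step. Let $w$ be a deleted literal of the path, on a chain $Q$. Then $\ell$ has a portal $a$ on $Q$, at or before $w$. The contrapositive path from $\neg\ell'$ to $\neg w$ shows that $\neg\ell'$ has a portal $b$ on the mirror of $Q$, at or before $\neg w$. Thus $a,w,\neg b$ occur in this order on $Q$, possibly with equalities. ∎

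### 4.4 Several certainty levels

It remains to find one order that serves all the cuts. Deriving a common order from small labels in several structures has a precedent for colouring numbers [12]. Here we use an averaging argument along the chains.

**Proposition 10.** *Let $\Sigma$ be a consistent Krom base on $n$ variables, whose interaction graph has no $K_h$ minor and whose two-literal clauses carry $L$ distinct weights. Then*

$$\mathrm{par}(\Sigma)=O_h(L^2\log^2 n).$$

*Proof.* Apply Proposition 9 separately at each of the $L$ levels. Let each variable place a token on every portal of each of its two literals, at every level. It owns at most $M=2Ls$ tokens.

We construct the order from last to first. Let $X$ be the set of variables not yet placed, and count only the tokens owned by members of $X$. A *gap* is a maximal run of consecutive literals of a chain whose variables are outside $X$. We maintain the invariant that every gap holds at most $2M$ tokens. Initially $X=V$, and there are no gaps.

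The *load* of $x\in X$ is the total number of tokens, over all levels, that lie on a literal of $x$ or in a gap next to such a literal. Each token contributes at most twice to the sum of the loads. Hence some $x\in X$ has load at most $2M$. Place it last among $X$, and remove it from $X$. Each new gap consists of a literal of $x$ and its neighbouring gaps, so the invariant is preserved.

Now $X$ is the set of predecessors of $x$. For each of the at most $M$ portals $a$ of the literals of $x$, take as parents:

1. the first variable of $X$ occurring at or after $a$ on its chain, if there is one;
2. if $a$ lies in a gap, the owners of the tokens in the mirror of that gap.

This gives at most $M(2M+1)=O_h(L^2\log^2n)$ parents.

Suppose that $\ell\Rightarrow\ell'$ at some level, where $\ell$ is a literal of $x$ and the variable of $\ell'$ is in $X$. Proposition 9 gives

$$\ell\Rightarrow a\Rightarrow\neg b\Rightarrow\ell',$$

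with $a$ and $\neg b$ in this order on one chain. If the segment from $a$ to $\neg b$ contains a variable of $X$, rule 1 supplies a parent on this segment. Otherwise $a$ and $\neg b$ lie in the same gap. The variable of $\ell'$ then owns a token on $b$, in the mirror gap, and is itself a parent by rule 2. In both cases the hypothesis of Proposition 5 holds. ∎

## 5 The cost of stratification

By Proposition 7, each cut of a planar Krom base, taken alone, has a graph with a constant number of parents. This does not extend to the base as a whole.

**Proposition 11.** *For every $L\ge1$ there is a consistent base $\Sigma$ of implications, with $L$ distinct weights, $O(L^4)$ variables and a planar interaction graph, such that $\mathrm{par}(\Sigma)\ge L$.*

*Proof.* Place terminals $s_i=(i,0)$ and $t_j=(j,1)$ in the plane, for $1\le i,j\le L$, and draw all segments $s_it_j$. The variables are the terminals and the crossing points. For consecutive points $u$ below $v$ on $s_it_j$, include the clause $\neg u\vee v$ with weight $1-|i-j|/L$. The base is consistent, and the drawing is a plane embedding of its interaction graph.

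Take an equivalent min-based graph, and consider the last terminal in a topological order. By reflecting the drawing and negating all variables if necessary, we may assume that it is some $s_i$.

Fix $j$, and consider the cut at weight $1-|i-j|/L$. Let $U$ be the set of variables reachable from $s_i$ in this cut. Let $U_0\subseteq U$ be the set of those reachable from $U\cap\mathrm{Par}(s_i)$. The interpretations $\omega$ and $\omega'$ whose true variables are $U_0$ and $U$, respectively, are models of the cut. They agree on $\mathrm{Par}(s_i)$.

By (E), some model makes $s_i$ true and agrees with $\omega$ on $t_j$. It must make $t_j$ true, so $t_j\in U_0$. Hence a parent of $s_i$ lies on a directed path from $s_i$ to $t_j$ in the cut.

Along each arc of this cut, the absolute horizontal displacement is at most $|i-j|$ times the vertical displacement. The path has total vertical displacement 1 and total horizontal displacement $j-i$. It must therefore be the straight segment $s_it_j$.

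Thus each of the $L$ segments leaving $s_i$ contains a parent of $s_i$. These segments meet only at $s_i$, so the $L$ parents are distinct. ∎

In particular, when the number of weights is unrestricted, planar Krom bases can require $\Omega(n^{1/4})$ parents.

## 6 Conclusion

For consistent Krom bases with $m$ clauses, the passage to a min-based graph requires exactly $\kappa(m)$ parents in the worst case, whatever the number of certainty levels. When a fixed minor is excluded, one weight on the two-literal clauses gives graphs of linear size, and a fixed finite scale gives graphs of quasi-polynomial size. An unrestricted scale can force $2^{\Omega(n^{1/4})}$ table entries even in the plane.

The bounds for excluded minors are not tight, since a gap remains between $L$ and $O(L^2\log^2 n)$. In particular, we do not know whether a constant number of parents suffices for planar Krom bases with two weights.
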